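# An Exact Policy Threshold for Trace-Driven Simulation with Random Policies and Measurable Invertible Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalSim predicts counterfactual traces from a randomized trial by requiring the extracted latent factors to have the same distribution under every policy. Its guarantee covers linear mechanisms with $A$ actions and rank $r$, and asks for $Ar$ policies. Its implementation drops linearity and matches whole distributions.

We determine how many policies this second approach needs when mechanisms are only assumed measurable and invertible, and the data are the exact per-step distributions of actions and traces. Let the latent have a positive continuous density on $\mathbb R^r$, and let the $K$ policies be softmaxes of independent smooth stationary Gaussian fields. Counterfactuals are almost surely identified if
$$K\ge (A-1)(r+1)+1,$$
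and almost surely not identified otherwise. The threshold exceeds $Ar$ whenever $A>r$, and equals $2A-1$ for a scalar latent.

Below the threshold, failure can be nearly total. For every $\varepsilon>0$ there is a nonempty $C^2$-open set of policies on which a second, possibly discontinuous, model reproduces the data exactly and gets all but an $\varepsilon$ fraction of the counterfactuals wrong.

## 1 Introduction

*Felix qui potuit rerum cognoscere causas – Happy is he who could learn the causes of things. (Virgil: Georgics II, 490)*

A recorded trace reflects both the conditions a system faced and the actions it took. To replay the trace under a new algorithm, a simulator must separate the two. CausalSim [1] does this with a randomized control trial (RCT). Sessions are assigned to policies at random, so every policy meets the same distribution of latent conditions. The simulator searches for latents that explain the traces and have this invariance.

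Policies are costly, since each must be deployed on real users. Theorem 4.1 of [1] asks for $Ar$ of them. It assumes a linear model and uses only the invariance of means. The implemented algorithm replaces the linear model with neural networks, and uses an adversarial discriminator to enforce invariance of the whole distribution. The authors give no guarantee for this version and leave a tight analysis of policy invariance open.

The two changes pull in opposite directions: matching distributions adds infinitely many constraints, and dropping linearity adds infinitely many unknowns. We find the exact balance when invertibility is the only structural assumption and the data are per-step distributions. We prove three results.

1. For smooth random policies, $(A-1)(r+1)+1$ policies are almost surely necessary and sufficient (Theorem 1).
2. With fewer policies, there is an open set of policies on which a measurable invertible model fits the data exactly and is wrong on almost the whole table of counterfactuals (Theorem 2).
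3. On that open set, even when the true system is linear, ReLU networks of growing size approach the optimum of the population training objective while converging to these wrong counterfactuals (Corollary 3).

## 2 Motivation

### 2.1 An Example with Three Bitrates

Consider a video player with three bitrates and one latent factor, the path capacity. We want to group logged throughputs into triples, one for each bitrate, that arose from the same capacity.

Each logged throughput has a signature: how much more often it appears under each policy than under a reference policy. At a fixed capacity, a policy that picks one bitrate more often must pick the others less often. The three signatures in a correct triple are therefore linearly dependent.

With four policies, signatures up to scale are points of a projective plane. Each bitrate traces a curve, and a triple passes the test only if its points are collinear. Collinear triples form a two-parameter family, while correct triples form a one-parameter family. With five policies the curves lie in three-dimensional space, and typically only a one-parameter family of lines meets all three. This suggests a threshold of five policies, where the linear theory asks for three.

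### 2.2 Why Is Counting Not Enough?

Spare triples do not yet make a wrong model. They must be assembled so that every logged value belongs to one triple and receives exactly its observed probability. This can be impossible even when policies are few (§4.3). The main work of the paper is to perform this assembly in a way that survives all small smooth perturbations of the policies.

## 3 Model and Problem Statement

### 3.1 Causal Model

Let $A\ge2$ and $r\ge1$. Number the actions $0,\dots,n$ and the policies $0,\dots,N$, where $n=A-1$ and $N=K-1$. A *model* consists of:

- a latent $u$ in a standard Borel space, whose law is the same under all policies;
- probabilities $\pi_k(a\mid u)$ that policy $k$ takes action $a$ when the latent is $u$;
- injective Borel maps $F_a$ into $\mathbb R^D$, where $F_a(u)$ is the trace under action $a$.

The dependence of $\pi_k$ on $u$ describes the correlation between actions and latents that [1] allows. In the true model, $u$ has a positive continuous density $\rho$ on $\mathbb R^r$, and every $\pi_k(a\mid u)$ is positive.

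By *random policies* we mean
$$\pi_k(a\mid u)=\frac{\exp G_{ak}(u)}{\sum_b\exp G_{bk}(u)},$$
where the $G_{ak}$ are independent centered Gaussian fields on $\mathbb R^r$ with covariance $e^{-|u-u'|^2/2}$.

### 3.2 Problem Formulation

The *logs* are the $K$ laws of the pair $(a,F_a(u))$, one for each policy. Counterfactuals are *identified* if every model with the same logs has the same joint law of $(F_0(u),\dots,F_n(u))$. This vector is one column of the potential outcome tensor of [1]. By injectivity, its law determines the missing entries of almost every column from the observed entry.

## 4 Theoretical Insights

### 4.1 Counterfactual Estimation as Matching

Define the *contrasts*
$$Q_a(x)=\big(\pi_k(a\mid x)-\pi_0(a\mid x)\big)_{k=1}^N\in\mathbb R^N,\qquad\text{so that }\sum_aQ_a=0 .$$
A *column* consists of weights $w_a\ge0$, not all zero, and a point $x_a\in\mathbb R^r$ for each positive weight, such that
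$$\sum_a w_aQ_a(x_a)=0. \tag{1}$$
It is *true* if all weights are positive and all points coincide, and *false* otherwise.

A *matching* is a Borel family of columns, indexed by a standard Borel space with a finite measure $\gamma$, that has two properties. First,
$$(x_a)_\#(w_a\gamma)=\rho\,dx\quad\text{for every }a, \tag{2}$$
where $\#$ denotes pushforward. Second, each $x_a$ is injective after a null set is removed.

**Lemma 1.** *Every model with the true logs gives a matching in which $\gamma$ is its latent law, its mechanisms equal $F_a\circ x_a$ where $w_a>0$, and $\sum_aw_a\pi_0(a\mid x_a)=1$. Conversely, every matching with positive weights gives a model with the true logs and mechanisms $F_a\circ x_a$.*

*Proof.* Take a model $(\gamma,\tilde\pi,\tilde F)$ with the true logs. Where $x_a=F_a^{-1}\tilde F_a$ is defined, put $w_a=\tilde\pi_0(a\mid\cdot)/\pi_0(a\mid x_a)$. Elsewhere put $w_a=0$. Equality of the logs gives (2). Since $x_a$ is injective, it also gives $\tilde\pi_k(a\mid\cdot)=w_a\pi_k(a\mid x_a)$ almost everywhere. Summing over $a$ proves (1) and the stated normalization.

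Conversely, by (1) the sum $v=\sum_aw_a\pi_k(a\mid x_a)$ does not depend on $k$. Take the latent law $v\gamma$ and the policies $w_a\pi_k(a\mid x_a)/v$. By (2), the logs agree. ∎

In the converse, $x_0$ can serve as the latent. The new model then also has an $r$-dimensional latent with a density, and positive policies.

### 4.2 The Threshold

Fix $x_0$ and normalize $w_0=1$. A column has $nr$ remaining coordinates and $n$ remaining weights, and (1) imposes $N$ equations. The counts balance at $N=n(r+1)$.

**Formal results.** Fix any $\rho$ and $F_a$ as in §3.1.

**Theorem 1.** *Draw $K$ random policies.*

1. **(Sufficiency)** *If $K\ge(A-1)(r+1)+1$, counterfactuals are almost surely identified.*
2. **(Necessity)** *If $K\le(A-1)(r+1)$, counterfactuals are almost surely not identified.*

**Theorem 2.** *Let $K\le(A-1)(r+1)$ and $\varepsilon>0$. There are a closed ball $B$ and a nonempty $C^2(B)$-open set of $K$-tuples of policies with the following property. Whenever the policies restricted to $B$ lie in this set, a second model satisfies:*

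1. **(Same data)** *Its logs are the true logs.*
2. **(Wrong counterfactuals)** *For each action $a$, with probability at least $1-\varepsilon$ over $u\sim\rho$, its completion of the entry $F_a(u)$ is wrong for every other action.*

In its trace-reconstruction form, the objective of [1] trains encoders $\mathcal E_a$ and decoders $\mathcal P_a$. At the population level it is optimal when reconstruction is exact and the encoded latent is independent of the policy.

**Corollary 3.** *In Theorem 2, let the $F_a$ be invertible linear maps of $\mathbb R^r$. There is a sequence of ReLU encoders and decoders, with latent dimension $r$, along which the squared reconstruction loss tends to zero. The total variation distances between the policies' encoded latent laws also tend to zero. The predictions $\mathcal P_b\circ\mathcal E_a$ converge in probability to the wrong counterfactuals of Theorem 2.*

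Appendix A proves sufficiency. Appendix B proves necessity and Theorem 2, and Appendix C proves the corollary.

### 4.3 Discussion

**Can specially chosen policies do better?** Yes, so the lower bound cannot hold for every trial. Take $r+3$ policies with $Q_a(x)=\zeta(x)(1,x,|x|^2)$ for all $a\ge1$, where $\zeta>0$ is small enough. Equation (1) then says that a weighted mixture of the points $x_a$ has mean $x_0$ and variance zero. So $x_a=x_0$ wherever $w_a>0$. Injectivity and (2) give $w_a=w_0$, and counterfactuals are identified. This design relies on exact identities among the policies.

**Limitations.** The wrong mechanisms are only guaranteed to be measurable. Assumptions such as linearity or monotonicity can lower the count (§6), and we do not claim that gradient descent finds the networks of Corollary 3. For random policies, the false columns may occupy a region of small probability; the large error is proved on the open set of Theorem 2. Finally, all results concern exact per-step logs. Covariates or dependence between steps may carry more information.

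## 5 The Construction

We outline the lower bound for $A\ge3$ and $N=n(r+1)-1$.

**Reference policies.** On each of finitely many boxes, the contrasts take values in one $(r+1)$-dimensional subspace of $\mathbb R^N$. Any $n$ of these subspaces span $\mathbb R^N$ with one dimension to spare. Every logged value therefore lies on a curve of false columns. A symmetrization produces a diffuse measure on these columns that uses each latent equally under all actions.

**Repairing imbalance.** Perturbing the policies destroys this equality. We repair an error at one point by passing it along a curve of columns to other points. Each pass averages the error in a new direction, and after $r+1$ passes the remainder is a compact operator. The obstructions to a full repair then solve a functional equation. They turn out to be just $N$ conservation laws, which our errors always satisfy.

**Restoring invertibility.** A diffuse measure assigns many counterfactuals to one logged value. We make it oscillate rapidly, so that nearby values take turns among the alternatives, and we repair the small imbalance this creates. Baire's theorem then gives a measure with exact marginals on which every $x_a$ is injective.

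## 6 Related Work

**Identification with instruments.** The policy label is an instrumental variable. For scalar monotone mechanisms, $A$ instrument values suffice under rank conditions. This goes back to Chernozhukov and Hansen [2]. Nasr-Esfahany, Alizadeh and Shah [3] prove a version for bijective causal models and apply it to trace-driven simulation; theirs is the closest successor to [1]. Kono [4] proves local identification of cyclically monotone multivariate mechanisms from $A$ values under a completeness condition. Loh [5] shows that two values generically suffice for additive mechanisms. All of these restrict the shape of the mechanism. Theorem 1 gives the number of values needed, with a matching lower bound, when only invertibility remains.

**Non-identifiability through symmetry.** Measure-preserving maps are a familiar source of ambiguity [6]. When observed covariates remove confounding, Braun, Daoud and Peña [7] describe the compatible counterfactual maps by a symmetry group. Our two-action construction is of this kind. For more actions, our construction instead cancels changes across all actions at once.

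**Borrowed techniques.** Appendix A is a parametric transversality argument. The differencing step in Lemma 3 follows proofs of the Darmois–Skitovich theorem [8]. Combining oscillations with Baire category is standard for differential inclusions [9]. Replacing a diffuse object by a pure one with the same marginals has a precedent in [10].

## 7 Concluding Remarks

For random policies and measurable invertible mechanisms, per-step policy invariance identifies counterfactuals exactly when $K\ge Ar+A-r$. When $A>r$, a guarantee for such policies with $Ar$ or fewer arms must use more structure or more data. It would be useful to know the finite-sample rates above the threshold, and how large the ambiguity typically is below it.

## Appendix A: Identification at the Threshold

By discarding policies, assume $N=n(r+1)$.

**Patterns.** The *pattern* of a column is its set $S=\{a:w_a>0\}$, partitioned into blocks by equality of the points. In a false column, every block is a proper subset of the actions.

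Fix a false pattern with $j$ blocks. By symmetry assume $0\in S$. Fix $x_0$ and normalize $w_0=1$. The remaining points and weights form a parameter $c$ in an open subset of $\mathbb R^m$, where
$$m=(j-1)r+|S|-1\le N .$$
Equality holds only when $j=|S|=n+1$.

Call such a column *harmless* if three conditions hold: $m=N$; the $c$-derivative of the left side of (1) is invertible; and the local solution $x_1=h(x_0)$ given by the implicit function theorem satisfies
$$\rho(x_1)\,|\det Dh(x_0)|\ne (w_1/w_0)\,\rho(x_0). \tag{3}$$

**Almost surely, every column with this pattern and this $x_0$ is harmless.** Each field has the expansion $e^{-|x|^2/2}\sum_\alpha\xi_\alpha x^\alpha/\sqrt{\alpha!}$ with independent standard normal coefficients. Condition on all coefficients of degree at least $2A$, and let $\xi$ collect the others.

Polynomials of degree below $2A$ interpolate values and gradients at $A$ distinct points. Softmax is a submersion onto the open simplex, and each block omits an action. Hence, for each $c$, the map
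$$\xi\mapsto\big(Q_a(x_a),DQ_a(x_a)\big)_{a\in S}$$
is a submersion into the full Euclidean space of such tuples.

The pairs $(\xi,c)$ satisfying (1) therefore form a manifold $I$ of dimension $\dim\xi+m-N$, on which $c$ is a submersion. If $m<N$, the projection of $I$ to $\xi$ is null.

Suppose $m=N$ and fix $c$. Equation (1) determines $Q_0(x_0)$ and leaves the other values and all gradients free. The $c$-derivative is the matrix $[\,Q_a(x_a),\,w_aDQ_a(x_a)\,]_{a\ge1}$, which is invertible off a null set. Given this matrix, $Dh$ is linear in $DQ_0(x_0)$. So $\det Dh$ is a homogeneous polynomial of degree $r$ in that variable. The right side of (3) is a positive constant, so (3) holds off a null set.

The columns that are not harmless thus form a null subset of each fiber over $c$, and hence of $I$. Since $\dim I=\dim\xi$, their projection to $\xi$ is null. This proves the claim.

**Excluding false matchings.** The exceptional pairs of fields and points $x_0$ form a projection of a Borel set, so Fubini's theorem applies. Almost surely, the claim holds for all false patterns and almost every $x_0$. Fix such policies.

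Suppose a matching gives positive measure to a false pattern. By (2), almost all of these columns are harmless. Countably many smooth local solutions cover the harmless columns. So a set of positive measure follows one of them, say $x_1=h(x_0)$ and $w_1/w_0=\omega(x_0)$.

Let $E$ be the image of this set under $x_0$. It has positive Lebesgue measure, and $h$ is injective on it. Injectivity of $x_0$ and $x_1$, together with (2), gives
$$\int_{h(E')}\rho=\int_{E'}\omega\rho\qquad\text{for every Borel }E'\subset E .$$
By change of variables, (3) fails almost everywhere on $E$. This is a contradiction.

In any competing model, then, all $x_a$ coincide almost everywhere. Injectivity and (2) make the weights equal, and the normalization in Lemma 1 makes them 1. The common point has law $\rho\,dx$, which proves Theorem 1(1). ∎

## Appendix B: Non-Identification Below the Threshold

Removing policies preserves a counterexample, and projections of open sets are open. So assume $N=n(r+1)-1$. Until §B.5, also assume $n\ge2$.

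### B.1 Subspaces

Draw $3n(r+1)$ independent uniformly random subspaces $V_j\subset\mathbb R^N$ of dimension $r+1$. Arrange them in $r+1$ *layers*, each consisting of three *groups* of $n$ subspaces. For one of these subspaces $U$, let $R_U$ be the sum of the other members of its group. The following hold almost surely.

**(G1)** Any $n$ of the subspaces span $\mathbb R^N$, and any $n-1$ are independent. In particular, $R_U$ has codimension $r$.

**(G2)** For each subspace $V$, any $r+1$ lines $V\cap R_U$ that come from distinct groups not containing $V$ span $V$.

**(G3)** Choose any $U_\ell$ in each layer $\ell$. Put $Y_0=0$ and $Y_\ell=U_\ell\cap(Y_{\ell-1}+R_{U_\ell})$. Then $Y_{r+1}=U_{r+1}$.

Property (G1) is general position. In (G2), the lines are independent and uniform given $V$. In (G3), $R_{U_\ell}$ is uniform and independent of $Y_{\ell-1}$, so the two meet trivially while $\dim Y_{\ell-1}\le r$. Since $U_\ell+R_{U_\ell}=\mathbb R^N$, induction gives $\dim Y_\ell=\ell$. Fix subspaces with these properties.

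For a tuple $J=(j_0,\dots,j_n)$ of distinct indices, let
$$H_J=\Big\{y\in\prod_aV_{j_a}:\ \sum_ay_a=0\Big\}.$$
This space has dimension $r+2$. By (G1), the projection $y\mapsto y_a$ is onto $V_{j_a}$. Its kernel is spanned by a vector $u^a$ with $u^a_b\ne0$ for all $b\ne a$. Call $y$ *good* if $y_b\notin\mathbb Ru^a_b$ for all $a\ne b$. Good tuples are open and dense in $H_J$.

**Lemma 2.** *Fix an action $a$, a layer, and a nonzero vector $v$ in one of the subspaces $V$. There is a good tuple with $y_a=v$ and $V_{j_a}=V$ whose other subspaces form a group of that layer.*

*Proof.* At least two groups of the layer do not contain $V$. By (G2), their lines $V\cap R_U$ are different. So one of these groups has $v\notin R_U$ for all its members $U$. This gives the conditions on $y_a$.

The tuples with $y_a=v$ form a line. Along it, each other $y_b$ moves on an affine line that misses the origin, because $y_b=0$ would put $v$ in $R_{V_{j_b}}$. Such a line meets any line through the origin at most once. All but finitely many of these tuples are therefore good. ∎

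### B.2 Reference Contrasts

Take disjoint closed boxes $X_p\subset\mathbb R^r$ with nonempty interiors. They are indexed by $p=(j,l,i)$, where $j$ labels a subspace, $0\le l\le r$ and $0\le i\le n$. Let $X$ be their union. Enlarge them slightly to open boxes with disjoint closures inside a ball $B$.

Fix a basis of each $V_j$. Let $q_p$ be an affine map taking $X_p$ onto the set of vectors in $V_j$ whose $l$-th coordinate is 1 and whose other coordinates lie in $[-2,2]$. On the enlarged box define
$$Q^\circ_a=\alpha^i_a\,q_p,\qquad \alpha^i_a=\begin{cases}-n&a=i,\\ 1&a\ne i.\end{cases}$$
Extend $Q^\circ$ smoothly to $B$, keeping $\sum_aQ_a^\circ=0$.

As $l$ varies, the interiors of these charts cover the projective space of $V_j$. Choose a continuous partition of unity whose members are positive exactly on these interiors. Pulling it back by the $q_p$ defines a continuous function $\chi$ on $\mathbb R^r$, positive exactly on the interior of $X$.

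For fixed $a$, the positive $\alpha_a^i$ sum to $n$ and the negative one is $-n$. So for every $a$ and every nonzero $v\in V_j$,
$$\sum \chi(x)\,|\alpha_a^i|/n=1, \tag{4}$$
where the sum runs over $p=(j,l,i)$ and $x\in X_p$ such that $v$ is a positive multiple of $Q_a^\circ(x)$.

Let $W$ be the set of columns for $Q^\circ$ with positive weights such that the points lie in enlarged boxes with distinct labels $j$, and $y=(w_aQ_a^\circ(x_a))_a$ is a good unit vector. Each tuple of boxes contributes a copy of an open subset of the unit sphere of some $H_J$. Thus $W$ is an $(r+1)$-manifold with a surface measure $\mathrm{vol}$, and each $x_a$ is a submersion.

Along a fiber of $x_b$, every other point $x_a$ moves on a straight line. Its speed is nonzero by goodness. Consequently:

**(C)** Along the fibers of $x_b$, the function $|x_a|^2$ has no degenerate critical point, for all $a\ne b$.

**Perturbations.** By (G1), the left side of (1) has a surjective derivative at each point of $W$. Let $Q$ be $C^2(B)$-close to $Q^\circ$, with $\sum_aQ_a=0$. On any fixed relatively compact open part of $W$, the implicit function theorem gives functions $x_a^Q,w_a^Q$ that solve (1) for $Q$. They converge in $C^2$ to $x_a,w_a$ as $Q\to Q^\circ$. Property (C) and the submersion property persist on compact sets. We will need only one compact part of $W$, chosen independently of $Q$.

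We also use a standard fact. The pushforward of a continuous, compactly supported density under a $C^1$ submersion has a continuous density. That density varies continuously in the sup norm when the map varies in $C^1$ and the original density varies in $C^0$ within a fixed compact support. To see this, use a partition of unity and complete the submersion to local coordinates.

### B.3 Repairing Imbalance

Let $\mathcal C=C(X)^{n+1}$ with the sup norm. For $g\in C_c(W)$, define $\mathcal M^Qg\in\mathcal C$ by letting $(\mathcal M^Qg)_a$ be the density, on $X$, of
$$(x_a^Q)_\#\Big(g\,w_a^Q\prod_{b\ne a}\chi(x_b^Q)\,\mathrm{vol}\Big).$$
The measure $g\prod_b\chi(x^Q_b)\,\mathrm{vol}$ then has weighted marginals $\chi\,(\mathcal M^Qg)_a\,dx$. Define also
$$\Lambda^Qe=\sum_a\int_X\chi\,e_a\,Q_a\,dx\in\mathbb R^N .$$
By (1), $\Lambda^Q\mathcal M^Q=0$. Since $\sum_aQ_a=0$, the map $\Lambda^Q$ also vanishes on every tuple $(s,\dots,s)$. In this subsection, a missing superscript refers to $Q^\circ$.

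**Lemma 3.** *There are a compact $C\subset W$ and a constant $c_0$ such that the following holds for all $Q$ near $Q^\circ$. Every $e\in\ker\Lambda^Q$ equals $\mathcal M^Qg$ for some continuous $g$ supported in $C$ with $\|g\|_\infty\le c_0\|e\|$.*

*Proof.* **Step 1: passing errors through the layers.** By Lemma 2, (4) and compactness of $X$, there are nonnegative $f_{\ell,a}\in C_c(W)$ with $(\mathcal Mf_{\ell,a})_a>0$ on $X$. They can be supported on columns whose subspaces in the positions other than $a$ form a group of layer $\ell$. Put
$$P^Q_\ell e=\sum_af_{\ell,a}\cdot\frac{e_a}{(\mathcal M^Qf_{\ell,a})_a}(x_a^Q).$$
Here and below, functions on $X_p$ are extended to the enlarged box by nearest-point projection.

Then $\mathcal M^QP^Q_\ell=I-T^Q_\ell$, where $(T^Q_\ell e)_b(x)$ integrates the functions $e_a(x_a^Q)$, $a\ne b$, along the fiber $x_b^Q=x$. Telescoping gives
$$\mathcal M^Q\sum_{\ell=1}^{r+1}P^Q_\ell T^Q_{\ell-1}\cdots T^Q_1=I-T^Q,\qquad T^Q=T^Q_{r+1}\cdots T^Q_1 . \tag{5}$$

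**Step 2: the remainder is compact.** The operator $T$ is a finite sum of integrals over chains of $r+1$ columns, in which consecutive columns share an action and its point. The chains form a manifold of dimension $2r+1$. The integration densities are continuous and compactly supported, and the starting point is a submersion on this manifold.

Fix the starting point and its contrast vector $v_0$. Rescale the columns so that shared points carry equal vectors. The chain is then described by vectors $v_\ell\in U_\ell$ with $v_{\ell-1}+v_\ell\in R_{U_\ell}$, ranging over an open subset of all such sequences. By (G3), the last vector can move in every direction of $U_{r+1}$. So the pair of endpoints is a submersion into $\mathbb R^{2r}$.

The standard fact in §B.2 now gives
$$(Te)_b(x)=\sum_a\int_X\kappa_{ba}(x,x')\,\chi(x')\,e_a(x')\,dx' \tag{6}$$
with continuous kernels. The factor $\chi(x')$ comes from $T_1$. The same formula holds for nearby $Q$, and the kernels converge uniformly. Thus $T$ is compact and $T^Q\to T$ in operator norm.

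**Step 3: the range of $\mathcal M$ is $\ker\Lambda$.** By (5) and the Fredholm alternative, the range is closed and has finite codimension. Let a tuple of measures $\nu$ annihilate it. Then $\nu=T^*\nu$, so (6) gives $\nu_a=\chi\varphi_a\,dx$ with $\varphi_a$ continuous. Testing against every $g$ yields
$$\sum_aw_a\varphi_a(x_a)=0$$
on all columns of $W$ whose points are interior to $X$.

For nonzero $v\in V_j$, write $v=wQ_a^\circ(x)$ with $w>0$ and $x$ interior to a box with label $j$. Put $\Phi_{a,j}(v)=w\varphi_a(x)$ and $\Phi_{a,j}(0)=0$. This is well defined, because by Lemma 2 any two choices can be completed to columns using the same other points. The functions $\Phi_{a,j}$ are continuous and positively homogeneous of degree one. By density of good tuples,
$$\sum_a\Phi_{a,j_a}(y_a)=0\quad\text{on every }H_J . \tag{7}$$

Differentiate (7), as a distribution, along all the $u^b$ with $b\neq a$. Only one term survives, so
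$$\Big(\prod_{b\ne a}\partial_{u^b_a}\Big)\Phi_{a,j_a}=0 .$$
The Fourier transform of $\Phi_{a,j_a}$ is therefore supported in the union of the hyperplanes $(u_a^b)^\perp$. When the other subspaces form a group, $u_a^b$ spans $V_{j_a}\cap R_{V_{j_b}}$. Apply this to $r+1$ different groups. By (G2), the support lies in $\{0\}$. So each $\Phi_{a,j}$ is a polynomial, and by homogeneity it is linear.

Now (7) says that the $\Phi_{a,j_a}$ are restrictions of one linear functional $\lambda_J$ on $\mathbb R^N$. If two tuples differ in one position, their functionals agree on $n$ subspaces and so coincide. Such changes connect all tuples. Hence $\varphi_a=\lambda\cdot Q_a^\circ$ for a single $\lambda$, that is, $\nu=\lambda\cdot\Lambda$. This proves Step 3.

**Step 4: perturbation.** Choose a finite-dimensional $\mathcal G\subset C_c(W)$ with $(I-T)\mathcal C+\mathcal M\mathcal G=\ker\Lambda$. The values of $Q^\circ$ span $\mathbb R^N$, so we can also choose $\mathcal C_0\subset\mathcal C$ on which $\Lambda$ is a bijection onto $\mathbb R^N$. Consider
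$$(e',g,e_0)\mapsto(I-T^Q)e'+\mathcal M^Qg+e_0\qquad\text{on }\mathcal C\oplus\mathcal G\oplus\mathcal C_0 .$$
This operator is onto at $Q^\circ$ and norm-continuous there. So it is onto for nearby $Q$, with uniformly bounded preimages.

If its value lies in $\ker\Lambda^Q$, then $\Lambda^Qe_0=0$, which forces $e_0=0$. Equation (5) now gives the lemma, with $C$ containing the supports of the $f_{\ell,a}$ and of all members of $\mathcal G$. ∎

**Lemma 4.** *There are a compact $C'\supset C$ in $W$ and a positive $s\in C(X)$ such that the following holds for all $Q$ near $Q^\circ$. Some continuous $g_*\ge0$, supported in $C'$ and positive on $C$, satisfies $\mathcal M^Qg_*=(s,\dots,s)$.*

*Proof.* Choose a continuous $\mu\ge0$ with compact support in the good unit vectors of the spaces $H_J$, positive on the image of $C$. Make it invariant under $y\mapsto-y$ and under simultaneous permutations of $J$ and $y$. On $W$ put
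$$g_0=\mu(y)\prod_a|\alpha_a^{i_a}|/n,$$
where $i_a$ is the third label of the box containing $x_a$. Multiply by a cutoff in the points $x_a$ to make the support compact. Take the cutoff equal to 1 on $C$ and wherever all points lie in $X$.

Consider the $a$-th weighted marginal of $g_0\prod_b\chi(x_b)\,\mathrm{vol}$ on $X_p$, where $p=(j,l,i)$. By (4), the choices of the other boxes contribute a factor 1. Also $w_a|\alpha_a^i|=|y_a|/|q_p(x_a)|$. The marginal is therefore $\chi/(n|q_p|)$ times the pushforward of $|y_a|\,\mu\,\mathrm{vol}$, taken over the tuples with $j_a=j$ and with the sign of $y_a$ prescribed by $\alpha_a^i$.

By the two symmetries, this depends on neither the sign nor $a$. Hence $\mathcal Mg_0=(s,\dots,s)$. Moreover $s>0$, because $g_0>0$ on the supports of the $f_{\ell,a}$.

For nearby $Q$, the difference $\mathcal M^Qg_0-(s,\dots,s)$ is small and lies in $\ker\Lambda^Q$. Subtract from $g_0$ the correction given by Lemma 3, and let $C'$ be the support of $g_0$. ∎

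Fix an open $C^2(B)$-neighborhood $\mathcal U$ of $Q^\circ$, among tuples summing to zero, on which Lemmas 3 and 4 hold and (C) holds near $C'$.

### B.4 Restoring Invertibility

**Lemma 5.** *Let $Q\in\mathcal U$ and $t>0$, and let $\hat\rho>t\chi s$ be continuous on $X$. There is a matching for $Q$ with marginals $\hat\rho\,dx$ on $X$, whose weights are bounded above and away from zero. Each of its false columns has its points in distinct boxes. For all $a$ simultaneously, the contribution of the false columns to the $a$-th marginal can be made arbitrarily close to $t\chi s\,dx$ in the weak topology.*

*Proof.* Drop the superscript $Q$ and replace $g_*$ by $tg_*$. Let $Z=C'\sqcup X$, embedded in a Euclidean space. A point $x\in X$ stands for the true column at $x$ with unit weights.

Call a continuous $g\ge0$ supported in $C'$ *admissible* if $\mathcal Mg=(s_g,\dots,s_g)$ with $s_g>0$ and $\chi s_g\le\hat\rho$. For such $g$, define a measure on $Z$ by
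$$\gamma_g=g\prod_b\chi(x_b)\,\mathrm{vol}\ \text{ on }C',\qquad \gamma_g=(\hat\rho-\chi s_g)\,dx\ \text{ on }X .$$
Let $\Gamma$ be the weak closure of these measures. It is compact and metrizable, and it contains $\gamma_{g_*}$. All its members have weighted marginals $\hat\rho\,dx$.

For an action $a$ and a box $p$, let $Z_{a,p}$ be the clopen part of $Z$ where $x_a$ has box label $p$. Define
$$\Delta_{a,p}(\gamma)=\inf_h\int_{Z_{a,p}}|z-h(x_a(z))|\,w_a(z)\,d\gamma(z).$$
The infimum is the same over continuous $h$ as over bounded Borel $h$. So $\Delta_{a,p}$ is upper semicontinuous. We show that it takes arbitrarily small values arbitrarily near each $\gamma_g$.

**Taking turns.** Fix a small $\delta>0$. Take a continuous partition of unity $\psi_1,\dots,\psi_m$ on $C'$ whose supports have diameter below $\delta$. On $X_p$ put
$$\kappa_j=(\mathcal M(\psi_jg))_a/s_g,\qquad \sigma=\chi s_g/\hat\rho .$$
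Then $\sum_j\kappa_j=1$ and $0\le\sigma\le1$.

Choose $\eta>0$ with $(1+\eta)(1+m\eta)\le1+\delta$. Lay out consecutive intervals $I_j(x)\subset[0,1]$, starting at 0, with lengths
$$|I_j|=\frac{\sigma\kappa_j+\eta}{1+m\eta}.$$
Fix a continuous probability density on $[0,1]$ that vanishes at both ends and is at most $1+\eta$. Rescale it to a probability density $\theta_j(x,\cdot)$ on $I_j(x)$. Extend this by zero to $[0,1]$ and then periodically. The function $\Theta=\sum_j\kappa_j\theta_j$ has mean 1 in its second argument, and $\sigma\Theta\le1+\delta$.

Each column of $C'$ has at most one point with label $p$. For large $\lambda$, define
$$g_\lambda=\begin{cases}g\sum_j\psi_j\,\theta_j(x_a,\lambda|x_a|^2)&\text{if $x_a$ has label }p,\\[2pt] g\,\Theta(x_b,\lambda|x_b|^2)&\text{if $x_b$ has label $p$ for some }b\ne a,\\[2pt] g&\text{otherwise.}\end{cases}$$
Let $s_\lambda(x)$ equal $s_g(x)\Theta(x,\lambda|x|^2)$ on $X_p$ and $s_g(x)$ on the other boxes.

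On $X_p$, every component of $\mathcal Mg_\lambda$ equals $s_\lambda$ exactly. On the other boxes, the oscillating factor is integrated along a fiber. By (C) and van der Corput's lemma, replacing that factor by its mean changes the integral by $o(1)$, uniformly in the fiber. To apply the lemma, first approximate the amplitudes uniformly by smooth functions and the periodic factors by trigonometric polynomials.

So $\mathcal Mg_\lambda-(s_\lambda,\dots,s_\lambda)$ tends to zero uniformly, and it lies in $\ker\Lambda$. By Lemma 3 it equals $\mathcal M\tilde g_\lambda$, where $\tilde g_\lambda$ is supported in $C$ and tends to zero uniformly. Put
$$g'=(1-2\delta)(g_\lambda-\tilde g_\lambda)+\delta g_* .$$
For large $\lambda$ we have $g'\ge0$, since $g_*>0$ on $C$. Also $s_{g'}>0$ and
$$\chi s_{g'}\le\big((1-2\delta)(1+\delta)+\delta\big)\hat\rho\le\hat\rho .$$
Thus $g'$ is admissible. As $\lambda\to\infty$, the measure $\gamma_{g'}$ converges weakly to $\gamma_{(1-2\delta)g+\delta g_*}$, which is within $O(\delta)$ of $\gamma_g$ in total variation.

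**Bounding $\Delta_{a,p}$.** If $\lambda|x|^2 \bmod 1$ lies in $I_j(x)$, let $h(x)$ be a fixed point of the support of $\psi_j$. Otherwise let $h(x)$ be the true column at $x$.

The part of $\gamma_{g'}$ coming from $g_\lambda$ is predicted within $\delta$. The parts coming from $\tilde g_\lambda$ and $\delta g_*$ have total mass $O(\delta)$. The true columns are predicted exactly unless the phase lies in some $I_j$. As $\lambda\to\infty$, the upper limit of that remaining mass is at most
$$\int_{X_p}\hat\rho\,\Big(\sum_j|I_j|-(1-2\delta)\sigma\Big)\le3\delta\int_X\hat\rho .$$
Hence $\Delta_{a,p}(\gamma_{g'})=O(\delta)$ for large $\lambda$.

**Passing to the limit.** We have shown that $\{\Delta_{a,p}<1/k\}$ is open and dense in $\Gamma$ for all $a$, $p$ and $k$. By Baire's theorem, a dense set of measures in $\Gamma$ has every $\Delta_{a,p}=0$. For such a measure, $z$ is almost everywhere a Borel function of $x_a$, for each $a$. So every $x_a$ is injective off a null set. Choosing the measure near $\gamma_{g_*}$ gives the last assertion, because $C'$ is clopen in $Z$. ∎

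### B.5 Completing the Proofs

**Theorem 2 for $A\ge3$.** Choose the boxes so that $\int_X\rho>1-\varepsilon/2$. Choose $\eta>0$ so small that
$$\int_X\rho\,\frac{\chi s}{\chi s+\eta}>1-\varepsilon .$$
Take a smooth positive $\zeta$ on $B$ with $\chi s<\zeta\rho<\chi s+\eta$ on $X$.

Consider the policies whose contrasts on $B$ are $t\zeta Q$ for some $Q\in\mathcal U$. This set is open. It is nonempty for small $t>0$, since we may take $\pi_0$ uniform and $Q=Q^\circ$.

Apply Lemma 5 with $\hat\rho=t\zeta\rho$, and divide each weight $w_a$ by $t\zeta(x_a)$. The result satisfies (1) for the actual contrasts and (2) on $X$. Add the true columns outside $X$, and apply Lemma 1.

For each $a$, the latents assigned to false columns have probability arbitrarily close to $\int_X\chi s/\zeta$, which exceeds $1-\varepsilon$. The points of a false column are pairwise distinct and the $F_b$ are injective. So every missing entry of such a column is wrong.

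**Theorem 2 for $A=2$.** Here $N=r$. Take a box of probability above $1-\varepsilon/2$ in the interior of $B$, and put $Q_1^\circ=-Q_0^\circ=(1,x^2,\dots,x^r)$. In this paragraph, numerical superscripts denote coordinates.

For $Q$ near a small positive multiple of $Q^\circ$, the functions $(x^1,Q_1^2/Q_1^1,\dots,Q_1^r/Q_1^1)$ form coordinates close to the original ones. The same box in the new coordinates has probability above $1-\varepsilon$.

Disintegrate $\rho Q_1^1\,dx$ along the segments of this box parallel to the first axis. Use the conditional distribution function to identify each segment with a circle, and rotate by half a turn. Up to null sets, this defines a bijection $f$ of the box without fixed points. It preserves $\rho Q_1^1\,dx$ and the direction of $Q_1$. Extend it by the identity, and take
$$\gamma=\rho\,dx,\qquad x_0=x,\quad x_1=f(x),\qquad w_0=1,\quad w_1=Q_1^1(x)/Q_1^1(f(x)),$$
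with $w_1=1$ outside the box. This is the required matching. ∎

**Theorem 1(2).** Fix one choice of boxes and a small constant $c>0$. Consider the policies whose contrasts on $B$ lie in $c\,\mathcal U$, or in the neighborhood just used if $A=2$. They admit a matching with false columns of positive measure for *every* positive continuous $\rho$. For $A\ge3$, apply Lemma 5 with $\hat\rho=\rho$ and $t$ small, since (1) is unaffected by the factor $c$. The same holds on every translate of $B$.

The series in Appendix A shows that the Gaussian fields have full support in $C^2(B)$. So this open set has positive probability. The fields are stationary with covariance tending to zero, and are therefore mixing under translations. Almost surely, some translate of $B$ carries policies in the open set. Lemma 1 then gives a model with the same logs and a different law of potential outcomes. ∎

## Appendix C: Approximation by ReLU Networks

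Linear maps can be absorbed into the networks, so take each $F_a$ to be the identity. The wrong model has encoders $g_a=x_0\circ x_a^{-1}$. Up to null sets, each is a bijection that equals the identity outside a cube. It changes volume by a factor bounded above and away from zero. The encoded latent has the same law under all policies.

Partition the cube into finitely many Borel sets $S$, on each of which $u$, $g_a(u)$ and the volume factor vary by at most $\delta$. Approximate the sets $S$ in measure by disjoint finite unions of boxes $S'$. Approximate the sets $g_a(S)$ in the same way by sets $S''$. Cutting the boxes into slabs gives piecewise affine bijections $S'\to S''$ with constant Jacobian.

Shrink the pieces slightly. The resulting map and its inverse extend to continuous piecewise affine maps that send the cube into itself and equal the identity outside it. Every continuous piecewise affine map with finitely many pieces is computed by a ReLU network [11]. Use these networks as $\mathcal E_a$ and $\mathcal P_a$.

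Let the approximation errors, and then $\delta$, tend to zero. The map $\mathcal P_a\circ\mathcal E_a$ is the identity off a set of vanishing measure, where its error is bounded. So the reconstruction loss tends to zero.

The densities $\rho\,\pi_k(a\mid\cdot)$ are bounded on the cube, and we may refine the partition so that they too vary by at most $\delta$ on each $S$. Their pushforwards under $\mathcal E_a$ then converge in total variation to their pushforwards under $g_a$. This gives the asserted invariance.

Finally, $\mathcal E_a\to g_a$ and $\mathcal P_b\to g_b^{-1}$ in measure. The encoded laws converge in total variation to absolutely continuous laws, so Lusin's theorem gives $\mathcal P_b\circ\mathcal E_a\to g_b^{-1}\circ g_a$ in probability. This proves Corollary 3. ∎
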